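# Sample Splitting Recovers the Training Set: Global Convergence for Data Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction attacks fit the parameters of a network by local search over candidate samples, but their recovery guarantees assume that this nonconvex problem has been solved. Shen, Wang, Qian and Lei (2026) proved that training data are identifiable for two-layer networks with activation $t^\alpha$, $\alpha\ge3$. They also proposed sample splitting, which they showed to reach a second-order stationary point. We prove that splitting reaches the training data. Once the objective carries a small $\ell_1$ prior, every candidate set that is stable under splitting and two elementary moves is close to the training set, provided the Gram matrix of the samples is within a dimension-free constant of the identity. Adapting the norm in the prior removes this restriction. Under the hypotheses of the identifiability theorem, the resulting local search recovers all active samples and their signed multipliers from any initialization. It does not know the number of samples, tolerates noise, and runs in time polynomial in the dimension, the condition numbers and the inverse accuracy.

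## 1 Introduction

The weights of a trained network can reveal its training examples. The attacks of Haim et al. (2022), Buzaglo et al. (2023) and Loo et al. (2024) write the observed parameters as a weighted sum of per-example gradients, and fit this sum by local search. Existing theory describes exact solutions of the fitting problem. It does not say whether the search finds one.

Shen et al. (2026) studied two-layer networks with activation $t^\alpha$, $\alpha\ge3$. They showed that the KKT equations determine linearly independent active samples when the neurons satisfy an interpolation condition. They also introduced *sample splitting*, which replaces a candidate by two nearby copies of half the weight, and proved convergence to approximate second-order stationarity. Two questions stand between these results and a recovery guarantee for the attack.

*Question 1. Landscape: If no split improves the candidates, must they be the training samples?*

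For the plain objective the answer is no, since unrelated candidates can attain zero loss. A small $\ell_1$ prior changes this. We exhibit a way of splitting all candidates at once that preserves the fit and lowers the prior, unless the candidates already sit at training samples.

*Question 2. Convergence: Can splitting find the samples from an arbitrary start whenever the identifiability theorem applies?*

We show that it can, if the search may also insert candidates of small weight and adapt the norm in its prior.

Our contributions are as follows.

- We prove that all stable candidate sets are close to the training set, for every degree $\alpha\ge3$, all signs of the multipliers and every interpolating network (Theorem 4.2). The hypothesis on the data allows $n\le cd$ random samples in $\mathbb R^d$.
- We prove global convergence in polynomial time for arbitrary linearly independent samples (Theorem 5.3, our main result). To our knowledge this is the first such guarantee for local search on the reconstruction objective. It includes robustness to noise, which Shen et al. list as future work.
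- We verify the hypotheses for NTK and gradient-leakage attacks at width $O(n^{\alpha-1})$, independently of $d$. A surrogate feature map extends the guarantee to ReLU and tanh at polynomial width (Section 6).

## 2 Related Work

**Dataset reconstruction.** Loo et al. (2024) analyze exact solutions at infinite width. Iurada et al. (2025) and Tansley et al. (2026) do so for random features at finite width. Tansley and Cartis (2026) prove identifiability under anchored weight decay and study the success of blind search experimentally. Refael et al. (2025) show that the KKT objective for ReLU networks has many false minimizers when no prior is used.

Polynomial-time attacks based on explicit tensor decomposition are known (Wang et al., 2023), and the identifiability proof of Shen et al. gives another, by simultaneous diagonalization. The existence of some efficient algorithm is therefore not our claim. Our subject is descent on the objective that the attacks minimize.

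**Splitting.** The splitting matrix and the binary split are due to Liu et al. (2019). Wu et al. (2020) observed that splitting can stall, and proved convergence of the training loss by allowing offspring of opposite signs. We use only the original sign-preserving split. We also need to recover the components, which a small loss does not ensure.

**Landscapes of tensor decomposition.** Benign landscapes are known for specially designed objectives (Ge et al., 2015, 2018) and for rank-one fitting of $O(\sqrt d)$ random components (Sanjabi et al., 2019). For over-parameterized least squares, Wang et al. (2020) and Ge et al. (2021) analyze modified gradient methods from small initialization, the latter for orthogonal fourth-order tensors. Our random insertions are similar to their re-initializations. Chizat (2022) treats general $\ell_1$-penalized problems on measures, with a number of particles exponential in the dimension.

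Our correction polynomial is in the spirit of dual certificates (Candès and Fernandez-Granda, 2014; Tang and Shah, 2015). Our norm update is a regularized form of tensor scaling (Kempf and Ness, 1979; Bürgisser et al., 2019).

## 3 Problem Setup

**Notation.** Fix an integer $\alpha\ge3$. Constants $c,C$ and those in $O(\cdot)$ depend only on $\alpha$. A *form* is a homogeneous polynomial on $\mathbb R^d$, of degree $\alpha$ unless stated otherwise. We identify a form $F$ with the symmetric tensor satisfying $F(z)=\langle F,z^{\otimes\alpha}\rangle$, and $\|F\|$ is its Frobenius norm. The space of forms has dimension $N=\binom{d+\alpha-1}{\alpha}\le d^\alpha$.

**Setup.** The attacker knows a linear map $A$ and observes
$$\theta=\sum_{k=1}^n b_kf(x_k)+e,\qquad f(z)=Az^{\otimes\alpha}.$$
The unit vectors $x_k$, the real weights $b_k\ne0$, the number $n$ and the noise $e$ are unknown. Put $X=[x_1,\dots,x_n]$ and $T=\sum_kb_kx_k^{\otimes\alpha}$.

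**Assumption 3.1 (interpolation).** The map $A$ is injective. We scale it so that $\kappa^{-1}\|F\|\le\|AF\|\le\|F\|$ for all forms $F$.

This assumption is in force throughout. Let $E=(A^*A)^{-1}A^*e$, so $\|E\|\le\kappa\|e\|$. The part of $e$ orthogonal to the range of $A$ only adds a constant to the objective below, so we take $e=AE$.

**KKT-based reconstruction.** For $\Phi(\theta;z)=\sum_{j=1}^m a_j\langle w_j,z\rangle^\alpha$ and $f=\nabla_\theta\Phi$, we have, before scaling,
$$AF=\big(F(w_j),\ a_j\nabla F(w_j)\big)_{j\le m}.\tag{3.1}$$
At a KKT point of the margin problem, the $x_k$ are the active samples, $b_k$ is the multiplier times the label, and $e=0$. The rank condition of Shen et al. says that no nonzero form of degree $\alpha-1$ vanishes at every $w_j$. Since $a_j=0$ forces $w_j=0$ at a KKT point, their condition implies Assumption 3.1.

**Objective.** For a finite list of candidates $(\lambda_i,z_i)\in\mathbb R\times\mathbb R^d$ and $\tau>0$, let
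$$L=\Big\|\theta-\sum_i\lambda_if(z_i)\Big\|^2+2\tau\sum_i|\lambda_i|\,\|z_i\|^\alpha .\tag{3.2}$$
This is unchanged by $(\lambda,z)\mapsto(t^{-\alpha}\lambda,tz)$ for $t\ne0$. We therefore normalize $\|z_i\|=1$ and drop zero weights. We call the case $t=-1$ a *flip*. Flipping a training sample does not change $\theta$, so recovery is possible only up to flips.

With $s_i=\operatorname{sign}\lambda_i$, define
$$S=\sum_i\lambda_iz_i^{\otimes\alpha},\qquad U=\frac{A^*(\theta-AS)}{\tau},\qquad g_i(z)=\|z\|^\alpha-s_iU(z),\qquad H_i=|\lambda_i|\nabla^2g_i(z_i).$$
Thus $\tau U(z)$ is the inner product of $f(z)$ with the residual. The matrix $2\tau H_i$ is the splitting matrix of Shen et al., with the prior included.

**Definition 3.2.** A list is an *$\eta$-reconstruction* if, after flips, there are disjoint index sets $I_1,\dots,I_n$ such that $\lambda_ib_k>0$ for $i\in I_k$ and
$$\sum_k\Big|b_k-\sum_{i\in I_k}\lambda_i\Big|+\sum_k\sum_{i\in I_k}|\lambda_i|\,\|z_i-x_k\|^2+\sum_{i\notin\bigcup_k I_k}|\lambda_i|\le\eta .$$

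To read off the samples, suppose there are at most $N$ candidates, all $|b_k|\ge b_*$, and $\eta<b_*/(2N)$. Keep the candidates with $|\lambda_i|\ge b_*/(2N)$. Each is within $\sqrt{2N\eta/b_*}$ of a training sample, and every training sample is represented.

## 4 Stable Points of the Reconstruction Objective

Let $\rho=1/(8\alpha)$. A *dipole* is a pair $z,z'\in\{\pm z_i\}$ with $\|z-z'\|\le\rho$ and $U(z)-U(z')\ge1$. A list is *$(\epsilon,B)$-stable* if:

- **(S1)** $\sum_i|\lambda_i|g_i(z_i)=0$;
- **(S2)** $\sum_i\max\{0,-\lambda_{\min}(H_i)\}\le\epsilon$;
- **(S3)** $\|U\|\le B$;
- **(S4)** there is no dipole.

Condition (S1) is stationarity under a common rescaling of the weights, and (S2) is stability under splitting. When (S3) or (S4) fails, it is easy to find a new candidate that lowers $L$ (Section 5). All four conditions can be checked without knowing the data.

### 4.1 Orthonormal samples

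We first introduce the main tool, for any linearly independent samples. Append an orthonormal basis $x_{n+1},\dots,x_d$ of their orthogonal complement, and set $b_k=0$ for $k>n$. In the coordinates $z=\sum_lc_lx_l$, define
$$\mathcal D=\sum_{l=1}^dc_l^2\frac{\partial^2}{\partial c_l^2}-\alpha(\alpha-1),\qquad \psi=\mathcal D\|z\|^\alpha .$$
This operator describes a random split. Multiply the coordinates $c_l$ by independent factors $1\pm\gamma$, and the weight by $1-\alpha(\alpha-1)\gamma^2/2$. Then $\lambda F(z)$ changes on average by $\frac{\gamma^2}2\lambda\,\mathcal DF(z)$, to leading order.

On a monomial of degree $\alpha$,
$$\mathcal D\,c_1^{j_1}\cdots c_d^{j_d}=\Big(\sum_lj_l^2-\alpha^2\Big)c_1^{j_1}\cdots c_d^{j_d}.\tag{4.1}$$
The eigenvalue lies in $[-\alpha^2,0]$ and is zero for pure powers. Hence $\mathcal DF$ vanishes at every $x_k$, for every form $F$. In particular, if $S=T$, the random split preserves the fit to leading order, *whatever the map $A$ is*.

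Writing $c_{il}$ for the coordinates of $z_i$, condition (S1) gives the identity
$$\sum_i|\lambda_i|\psi(z_i)-\langle\mathcal DU,S\rangle=\sum_i|\lambda_i|\,\mathcal Dg_i(z_i)=\sum_{i,l}c_{il}^2\;x_l^\top H_ix_l .\tag{4.2}$$
The attacker cannot perform the random split, because it depends on the data. Identity (4.2) shows that any gain from it is visible in the splitting matrices.

**Proposition 4.1.** Suppose the samples are orthonormal, $\kappa=1$ and $E=0$. For any $\tau>0$, if (S1) holds and all $H_i\succeq0$, then every $z_i$ is one of $\pm x_1,\dots,\pm x_n$.

*Proof.* Here $U=(T-S)/\tau$. By (4.1), $\mathcal DT=0$ and $\mathcal D$ is negative semidefinite on forms. So $\langle\mathcal DU,S\rangle\ge0$, and (4.2) gives $\sum_i|\lambda_i|\psi(z_i)\ge0$. On the unit sphere,
$$\psi=-\alpha(\alpha-2)\Big(1-\sum_lc_l^4\Big),$$
which is negative except at the points $\pm x_l$. Thus, after flips, each $z_i$ is some $x_l$.

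Euler's identity and $H_i\succeq0$ give $g_i(z_i)\ge0$, so (S1) forces $s_iU(z_i)=1$. The candidates at $x_l$ therefore all have the sign of $\tau U(x_l)=b_l-\sum_{i:z_i=x_l}\lambda_i$. This is impossible if $b_l=0$. ∎

The factor $\alpha-2$ matches the known failure of identifiability for quadratic activations.

### 4.2 Well-conditioned samples and arbitrary networks

**Theorem 4.2.** There is $\delta_\alpha\in(0,\frac12]$, depending only on $\alpha$, such that if $\|X^\top X-I\|_{\rm op}\le\delta_\alpha$, then every $(\epsilon,B)$-stable list is an $\eta$-reconstruction with
$$\eta=C\Big(\epsilon+(B+\sqrt d)\big(\kappa^2B\tau+\|E\|\big)\Big).$$

Neither the number of candidates nor their total weight is restricted. The hypothesis holds with high probability for $n\le cd$ independent uniform points on the sphere.

*Proof sketch.* *Step 1.* Condition (S3) makes $S-T$ small, so $\langle\mathcal DU,S\rangle=\langle\mathcal DU,S-T\rangle$ is small. By (4.2), the weighted sum of $\psi$ over the candidates is almost nonnegative.

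*Step 2.* At distance $t$ from the nearest basis vector, $\psi$ is at most $-ct^2$ plus a linear term caused by non-orthogonality. We cancel this term with a form that vanishes at all samples, and whose signed sum over the candidates is therefore small. The cancellation requires the candidates near each sample to share a sign, and (S4) supplies this. Appendix A gives the full proof.

### 4.3 The prior and the splitting condition are both needed

Without the prior, take $e=0$ and any $N$ unit vectors whose powers $z_i^{\otimes\alpha}$ form a basis. They can be chosen in any spherical cap. Suitable weights give zero loss, zero gradient and zero splitting matrices. The next example shows that (S2) cannot be replaced by first-order stationarity.

**Proposition 4.3.** Let $\alpha=4$, $d\ge4$, $\kappa=1$, $E=0$ and $T=\sum_{k\le d}e_k^{\otimes4}$, where $e_k$ is the standard basis. For all small $\tau$, there is a list with $\nabla L=0$ that satisfies (S1), (S3) with $B=7d$, and (S4). All its candidates are at least $45^\circ$ from every $\pm e_k$.

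## 5 Global Convergence of Sample Splitting

### 5.1 Algorithm

**Algorithm 1 (splitting with a prior).** The input is any list, parameters $\tau,\epsilon\in(0,1]$, and an integer $J$.

1. **Descent.** Optionally take gradient steps that do not increase $L$. Prune to at most $N$ candidates. Multiply all weights by the factor $t\ge0$ that minimizes $L$.
2. **Insertion.** Draw $J$ independent uniform unit vectors. If there is a dipole, also take $7\alpha$ equally spaced points on the great circle through it. If one of these points $p$ has $|U(p)|>2$, add the candidate $(\tau\operatorname{sign}U(p),\,p)$ and return to step 1.
3. **Splitting.** If $\lambda_{\min}(H_i)<-\epsilon/N$ for some $i$, let $v$ be a corresponding unit eigenvector. Replace $(\lambda_i,z_i)$ by the two candidates $(\lambda_i/2,\ z_i\pm\gamma v)$ and return to step 1. Otherwise stop.

The step size $\gamma$ is given in Appendix B.1, and a line search may be used to improve on it.

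Pruning works as follows. With more than $N$ candidates there is $u\ne0$ with $\sum_iu_if(z_i)=0$. Choose its sign so that $\sum_is_iu_i\le0$, and move $\lambda$ along $u$ until a weight vanishes. This preserves the fit and does not increase the prior.

Apart from the optional gradient steps, each round needs $d\times d$ eigendecompositions and polynomially many arithmetic operations.

### 5.2 Convergence analysis

**Proposition 5.1.** Let $R\ge1$ bound the initial value of $L$. Algorithm 1 stops within $N_{\rm rd}=CN^2R^3\tau^{-4}\epsilon^{-2}$ rounds. If $J\ge8\cdot9^\alpha\log(N_{\rm rd}/\beta)$, then with probability at least $1-\beta$ its output is $(\epsilon,B)$-stable, where $B=2(8\cdot9^\alpha d)^{\alpha/2}$.

This makes no assumption on the data. Combining it with Theorem 4.2 gives the following.

**Theorem 5.2.** Suppose $\|X^\top X-I\|_{\rm op}\le\delta_\alpha$. Run Algorithm 1 from any list, with $\tau=\epsilon/(\kappa^2d^\alpha)$ and $J$ as above. It stops within $O(\kappa^8d^{6\alpha}R^3\epsilon^{-6})$ rounds. With probability at least $1-\beta$, its output is a $C(\epsilon+d^{\alpha/2}\|E\|)$-reconstruction.

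### 5.3 Arbitrary independent samples

The Euclidean prior cannot work for all independent samples. If two samples nearly coincide and have weights $1$ and $-1$, then $T$ is small and has false decompositions of much smaller total weight. We therefore let the candidates choose the norm in the prior.

For invertible $Q$, let $Q\cdot S=\sum_i\lambda_i(Qz_i)^{\otimes\alpha}$. For a form $F$, let $M(F)=F_{(1)}F_{(1)}^\top$, where $F_{(1)}$ is its $d\times d^{\alpha-1}$ flattening. Define
$$\Psi(Q)=\|Q\cdot S\|^2+\alpha\nu\|Q\|_F^2-2\alpha\log|\det Q|,\qquad \Gamma(Q)=M(Q\cdot S)+\nu QQ^\top-I .$$
Both depend only on the current candidates. For symmetric $Z$,
$$\tfrac{d}{dt}\Psi(e^{tZ}Q)\big|_{t=0}=2\alpha\langle Z,\Gamma(Q)\rangle .\tag{5.1}$$

Let $K\ge1$ be a known upper bound on $\kappa$, $1/\sigma_{\min}(X)$, all $|b_k|^{\pm1}$, and the total weight $\sum_i|\lambda_i|$ of the initial list. Set $\zeta=\delta_\alpha/(50\alpha)$ and $\nu=\zeta/(dK^4)$.

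**Algorithm 2 (splitting with an adaptive prior).**

1. Run Algorithm 1.
2. Starting from $Q=I$, take gradient steps $Q\leftarrow\exp(-t\,\Gamma/\|\Gamma\|_F)\,Q$ until $\|\Gamma(Q)\|_F\le\zeta$.
3. Resume Algorithm 1 in the coordinates $z'=Qz$, so that the prior becomes $\sum_i|\lambda_i|\|Qz_i\|^\alpha$. Return its output in the original coordinates.

**Theorem 5.3 (main theorem).** For every $\alpha\ge3$ there is a polynomial $q$ with the following property. Suppose Assumption 3.1 holds and $x_1,\dots,x_n$ are linearly independent. Let $\eta,\beta\in(0,1)$, and suppose $\|E\|\le1/q(d,K,1/\eta)$. Run Algorithm 2 from any initial list, with suitable parameters depending only on $\alpha,d,K,\eta,\beta$. Then it stops within $q(d,K,1/\eta)$ iterations, and with probability at least $1-\beta$ it returns an $\eta$-reconstruction.

*Proof sketch.* The first run makes $S$ close to $T$, although its candidates may be wrong. The function $\Psi$ is convex along the curves $e^{tZ}Q$. It is nearly stationary, and strongly convex, at matrices that make the vectors $|b_k|^{1/\alpha}x_k$ orthonormal. Hence every approximate stationary point makes the samples nearly orthogonal, and Theorem 5.2 applies to the second run. Appendix B gives the full proof.

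## 6 Applications to Reconstruction Attacks

By Section 3, Theorem 5.3 applies to every KKT point that satisfies the hypotheses of the identifiability theorem of Shen et al. In other attack models, Assumption 3.1 can be proved.

In this section the training inputs are $n$ fixed, linearly independent unit vectors. The coefficients $b_k$ may depend arbitrarily on the weights and may vanish. Let $V$ be the span of the inputs with $b_k\ne0$. Following Tansley et al. (2026), the attacker reads $V$ from the first-layer blocks of the observation and works inside $V$. This replaces $d$ by $\dim V\le n$.

**Proposition 6.1.** In each case below, the first-layer blocks span $V$, and Assumption 3.1 holds on $V$.

1. *NTK training and leaked gradients.* Let $f$ be the gradient of the power network at $a_j\in\{\pm1\}$ and independent $w_j\sim\mathcal N(0,I)$, and let $e=0$. If $m\ge C(n^{\alpha-1}+\log(1/\beta))$, the conclusion holds with probability at least $1-\beta$, and $\kappa^2\le Cn^\alpha/\beta$.
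2. *Anchored weight decay.* Consider a stationary point of a $C^2$ training loss for the power network plus a positive multiple of $\|\theta-\theta_0\|^2$. The observation is $\theta-\theta_0$, and $f$ is the gradient at that point. If $m\ge\binom{n+\alpha-2}{\alpha-1}$, then for almost every $\theta_0$ the conclusion holds at every stationary point, with $e=0$.
3. *Other activations.* Let $\sigma$ be Lipschitz, let $\mathrm H$ be the normalized Hermite polynomial of degree $\alpha-1$, and suppose $\mu:=\mathbb E_{g\sim\mathcal N(0,1)}[\sigma'(g)\mathrm H(g)]\ne0$. The attacker observes the first-layer blocks $\sum_kb_k\sigma'(\langle w_j,x_k\rangle)x_k$, with $w_j$ as in part 1, and uses the surrogate $f(z)=(\mu\,\mathrm H(\langle w_j,z\rangle)z)_j$ on the unit sphere. If $m\ge\mathrm{poly}(n,1/\sigma_{\min}(X),1/\beta)$, the conclusion holds with probability at least $1-\beta$, with
$$\kappa\le2,\qquad\|E\|\le\mathrm{poly}(n,1/\beta)\,\|b\|_2/\sqrt m .$$
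These polynomials may depend on $\sigma$.

Part 3 covers tanh with $\alpha=3$ and ReLU with $\alpha=4$.

## 7 Discussion

For power networks, the known sufficient condition for identifiability also suffices for recovery by local search. The proof gives splitting a second role besides escaping plateaus of the loss. It moves the candidates among near-exact fits, in a direction that the prior rewards until only training samples remain.

The results have limits. We add a prior, insertions and a norm update to the algorithm of Shen et al., and our polynomial bounds are far from practical. For max-margin training we assume interpolation, as they do, rather than derive it from the dynamics. For anchored weight decay we do not bound $\kappa$. We also do not know whether ordinary Hessian steps could replace splits. The main open case is $n>d$, where the samples no longer provide coordinates in which to define $\mathcal D$.

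## References

- P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, A. Wigderson (2019). Towards a theory of non-commutative optimization. FOCS.
- G. Buzaglo et al. (2023). Deconstructing data reconstruction: multiclass, weight decay and general losses. NeurIPS.
- E. Candès, C. Fernandez-Granda (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*
- L. Chizat (2022). Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.*
- R. Ge, F. Huang, C. Jin, Y. Yuan (2015). Escaping from saddle points. arXiv:1503.02101.
- R. Ge, J. D. Lee, T. Ma (2018). Learning one-hidden-layer neural networks with landscape design. ICLR.
- R. Ge, Y. Ren, X. Wang, M. Zhou (2021). Understanding deflation process in over-parametrized tensor decomposition. NeurIPS.
- N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani (2022). Reconstructing training data from trained neural networks. NeurIPS.
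- L. Iurada, S. Bombari, T. Tommasi, M. Mondelli (2025). A law of data reconstruction for random features (and beyond). arXiv:2509.22214.
- S. Janson (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.
- G. Kempf, L. Ness (1979). The length of vectors in representation spaces. Lecture Notes in Math. 732.
- Q. Liu, L. Wu, D. Wang (2019). Splitting steepest descent for growing neural architectures. NeurIPS.
- N. Loo et al. (2024). Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR.
- Y. Refael, G. Smorodinsky, O. Lindenbaum, I. Safran (2025). No prior, no leakage. arXiv:2509.21296.
- M. Sanjabi et al. (2019). When does non-orthogonal tensor decomposition have no spurious local minima? arXiv:1911.09815.
- Y. Shen, Z. Wang, J. Qian, Q. Lei (2026). Data reconstruction: identifiability and optimization with sample splitting. arXiv:2602.08723.
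- G. Tang, P. Shah (2015). Guaranteed tensor decomposition: a moment approach. ICML.
- E. Tansley, C. Cartis (2026). The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.
- E. Tansley, R. Makhlouf, E. Massart, C. Cartis (2026). Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.
- X. Wang, C. Wu, J. D. Lee, T. Ma, R. Ge (2020). Beyond lazy training for over-parameterized tensor decomposition. arXiv:2010.11356.
- Z. Wang, J. D. Lee, Q. Lei (2023). Reconstructing training data from model gradient, provably. AISTATS.
- L. Wu, M. Ye, Q. Lei, J. D. Lee, Q. Liu (2020). Steepest neural architecture descent: escaping local optimum with signed neuron splittings. arXiv:2003.10392.

## A Proofs for Stable Points

### A.1 Preliminaries and notation

In A.1 and A.2, $X$ denotes the completed $d\times d$ basis of Section 4.1, so $z=Xc$. Write $X^\top X=I+\Delta$. The matrix $\Delta$ has zero diagonal, and $\delta:=\|\Delta\|_{\rm op}\le\frac12$. The Frobenius norms of a form in the coordinates $z$ and $c$ agree up to a factor $2^{\alpha/2}$. If $\|z\|=1$, then $\frac23\le\|c\|^2\le2$.

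Define the forms
$$h_l=c_l^{\alpha-1}(\Delta c)_l .$$
Each vanishes at every $x_k$. For any choice of signs, $\sum_l\pm h_l$ is, in the coordinates $c$, the symmetrization of $\sum_l\pm e_l^{\otimes(\alpha-1)}\otimes\Delta e_l$. This tensor has norm $\|\Delta\|_F$. Therefore
$$\Big\|\sum_l\pm h_l\Big\|\le C\sqrt d,\qquad\text{and likewise}\qquad\Big\|\sum_l\pm c_l^\alpha\Big\|\le C\sqrt d .\tag{A.1}$$

**Lemma A.1.** Let $\|z\|=1$, suppose $c_k=\max_l|c_l|$, and put $t=(\sum_{l\ne k}c_l^2)^{1/2}$. Then:

- (a) $\|z-x_k\|\le3t$;
- (b) $|h_k(z)|\le C\delta t$ and $\sum_{l\ne k}|h_l(z)|\le C\delta t^2$;
- (c) $\psi(z)\le-2t^2-2\alpha(\alpha-1)h_k(z)+C\delta t^2$;
- (d) $|c_k^\alpha+\alpha h_k(z)-1|\le Ct^2$.

*Proof.* Let $w=c-c_ke_k$, so $\|w\|=t\le\sqrt2$. Since $z=c_kx_k+Xw$ is a unit vector, $|c_k-1|\le\|Xw\|\le\frac32t$. This proves (a).

Put $y=(\Delta c)_k=(\Delta w)_k$. Then $|y|\le\delta t$. By Cauchy–Schwarz, $\sum_{l\ne k}|h_l|\le t^{\alpha-1}\|\Delta c\|$. These two bounds prove (b), because $\alpha\ge3$.

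For (c), let $\pi_l=c_l(\Delta c)_l$ and $p_l=c_l^2+\pi_l$, so that $\sum_lp_l=1$. Differentiating $(c^\top(I+\Delta)c)^{\alpha/2}$ gives
$$\psi=\alpha\|c\|^2+\alpha(\alpha-2)\sum_lp_l^2-\alpha(\alpha-1)=\alpha(\|c\|^2-1)-\alpha(\alpha-2)\sum_{l\ne l'}p_lp_{l'} .$$
We have $\pi_k=c_ky$ and $\sum_l|\pi_l|=O(\delta t)$. Moreover,
$$\sum_{l\ne k}\pi_l=\pi_k+w^\top\Delta w=\pi_k+O(\delta t^2),\qquad\|c\|^2=1-2\pi_k+O(\delta t^2).$$
Now expand
$$\sum_{l\ne l'}p_lp_{l'}=\Big(\|c\|^4-\sum_lc_l^4\Big)+2\sum_l\pi_l\big(\|c\|^2-c_l^2\big)+\sum_{l\ne l'}\pi_l\pi_{l'} .$$
The first term is at least $\|c\|^4-c_k^2\|c\|^2\ge\frac23t^2$. The second equals
$$2\pi_kt^2+2\|c\|^2\sum_{l\ne k}\pi_l-2\sum_{l\ne k}\pi_lc_l^2=2\pi_k+O(\delta t^2).$$
The third is $O(\delta^2t^2)$. Since $\alpha(\alpha-2)\ge3$, we obtain
$$\psi\le-2t^2-2\alpha(\alpha-1)\pi_k+O(\delta t^2).$$
Finally $h_k=c_k^{\alpha-2}\pi_k=\pi_k+O(\delta t^2)$, which proves (c).

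For (d), note that $c_k+y=\langle z,x_k\rangle=1-\frac12\|z-x_k\|^2=1+O(t^2)$. Also $(c_k+y)^\alpha=c_k^\alpha+\alpha h_k+O(y^2)$. ∎

### A.2 Proof of Theorem 4.2

Put $\xi=\kappa^2B\tau+\|E\|$ and $\omega=\epsilon+(B+\sqrt d)\xi$. Flips preserve stability. We may therefore assume that each $z_i$ satisfies the hypothesis of Lemma A.1, with index $k(i)$ and parameter $t_i$.

**Step 1: the splitting inequality.** We have $\tau U=A^*A(T+E-S)$, so (S3) gives
$$\|S-T\|\le\xi .\tag{A.2}$$
By (4.1), $\langle\mathcal DU,T\rangle=0$ and $\|\mathcal DU\|\le CB$. Hence $|\langle\mathcal DU,S\rangle|\le CB\xi$. By (S2), the right side of (4.2) is at least $-2\epsilon$. Therefore
$$\sum_i|\lambda_i|\psi(z_i)\ge-C\omega .\tag{A.3}$$

**Step 2: signs near a sample.** Euler's identity gives $z_i^\top H_iz_i=\alpha(\alpha-1)|\lambda_i|g_i(z_i)$. By (S2), the negative parts of the numbers $|\lambda_i|g_i(z_i)$ sum to at most $\epsilon/6$. By (S1), so do the positive parts.

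Call $i$ *slack* if $g_i(z_i)>\frac12$, and *far* if $t_i>\rho/6$. The slack candidates have total weight at most $\epsilon/3$. For $k\le d$, let $I_k$ consist of the indices with $k(i)=k$ that are neither slack nor far.

Every $i\in I_k$ has $s_iU(z_i)\ge\frac12$ and $\|z_i-x_k\|\le\rho/2$. Two members with opposite signs would form a dipole. So $I_k$ has a common sign $\chi_k$, which we take to be $1$ if $I_k$ is empty.

**Step 3: locating the candidates.** Let $h=2\alpha(\alpha-1)\sum_l\chi_lh_l$. Since $\langle h,T\rangle=0$, (A.1) and (A.2) give $|\langle h,S\rangle|\le C\sqrt d\,\xi$. Adding this to (A.3),
$$\sum_i|\lambda_i|(\psi+s_ih)(z_i)\ge-C\omega .$$
By Lemma A.1(b) and (c), with $k=k(i)$,
$$(\psi+s_ih)(z_i)\le-2t_i^2+2\alpha(\alpha-1)(s_i\chi_k-1)h_k(z_i)+C\delta t_i^2 .$$
The middle term is zero if $i\in I_k$. If $i$ is far, it is at most $C\delta t_i\le(6C/\rho)\delta t_i^2$. Choose $\delta_\alpha$ so small that in both cases the right side is at most $-t_i^2$. Every remaining index is slack, and for it the right side is at most $-t_i^2+C$. It follows that
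$$\sum_i|\lambda_i|t_i^2\le C\omega .$$
Hence $\sum_i|\lambda_i|\|z_i-x_{k(i)}\|^2\le C\omega$. The candidates outside $\bigcup_kI_k$, being slack or far, have total weight at most $C\omega$.

**Step 4: the weights.** Let $u_k\in\{\pm1\}$ be the sign of $\sum_{i\in I_k}\lambda_i-b_k$, chosen arbitrarily when this is zero. Put $\varphi=\sum_ku_k(c_k^\alpha+\alpha h_k)$. Then $\varphi(x_k)=u_k$, and $\|\varphi\|\le C\sqrt d$ by (A.1). Lemma A.1(b) and (d), together with $\sum_{l\ne k}|c_l|^\alpha\le t^\alpha$, give $\varphi(z_i)=u_{k(i)}+O(t_i^2)$. By Step 3 and (A.2),
$$\sum_{k\le d}\Big|\sum_{i\in I_k}\lambda_i-b_k\Big|\le\langle\varphi,S-T\rangle+C\omega\le C'\omega .$$

Finally, replace $I_k$ by the empty set whenever $\chi_kb_k\le0$, which includes all $k>n$. For such $k$ we had $|\sum_{I_k}\lambda_i-b_k|=\sum_{I_k}|\lambda_i|+|b_k|$, so the total error does not increase. The sets $I_1,\dots,I_n$ now satisfy Definition 3.2 with $\eta=O(\omega)$. ∎

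### A.3 Proof of Proposition 4.3

Let $O_r$ be the set of unit vectors with exactly $r$ nonzero entries, all equal to $\pm r^{-1/2}$. Let $S_r$ be the average of $p^{\otimes4}$ over $p\in O_r$. With $F=\|z\|^4-T$, expansion gives
$$2d(d-1)S_2=(d-1)T+3F,\qquad d^2S_d=T+3F .$$
Thus $S_2,S_d$ are a basis of $\operatorname{span}\{T,\|z\|^4\}$, and $(d-2)T=2d(d-1)S_2-d^2S_d$.

The form
$$U_0=\frac{4dT-(d+2)\|z\|^4}{d-2}$$
equals $1$ on $O_2$ and $-1$ on $O_d$, and $\|U_0\|\le8\sqrt d+3d\le7d$. For small $\tau$ we can write $T-\tau U_0=uS_2-u'S_d$ with $u,u'>0$. The corresponding list on $O_2\cup O_d$ has $U=U_0$, so every $g_i(z_i)=0$.

Its points are critical for $T$ on the sphere, so every $\nabla g_i(z_i)=0$ as well. Hence $\nabla L=0$. Inner products between different sets among $O_1,O_2,O_d$ are at most $1/\sqrt2$. This gives (S4) and the bound on the angles. ∎

## B Proofs for Global Convergence

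### B.1 Proof of Proposition 5.1

Step 1 of Algorithm 1 does not increase $L$. After it, either the list is empty or the derivative of $L$ under a common rescaling of the weights is zero. That derivative is $2\tau\sum_i|\lambda_i|g_i(z_i)$, so (S1) holds.

**Progress.** An insertion changes $L$ by
$$-2\tau^2|U(p)|+\tau^2\|f(p)\|^2+2\tau^2\le-\tau^2 .$$
A split with $\gamma\le\frac12$ changes $S$ by a tensor $D$ with $\|D\|\le C|\lambda_i|\gamma^2$. It changes $L$ by exactly
$$\|AD\|^2+\tau|\lambda_i|\big(g_i(z_i+\gamma v)+g_i(z_i-\gamma v)-2g_i(z_i)\big).$$
As long as $L\le R$, we have $|\lambda_i|\le R/\tau$ and $\|U\|\le R/\tau$. Fourth directional derivatives of $g_i$ are $O(1+\|U\|)$ on $\frac12\le\|z\|\le\frac32$. So the change is at most
$$-\tau\gamma^2\epsilon/N+C_1R^2\gamma^4/\tau^2$$
for a constant $C_1\ge2$. Take $\gamma^2=\tau^3\epsilon/(2C_1NR^2)$. Then every round but the last lowers $L$ by at least $\tau^4\epsilon^2/(4C_1N^2R^2)$, which bounds the number of rounds. At termination there are at most $N$ candidates, so (S2) holds.

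**Condition (S4).** The two points of a dipole are at an angle of at most $\pi\rho/2<1/(4\alpha)$. On their great circle, $U$ is a trigonometric polynomial $u$ of degree at most $\alpha$, and $\|u'\|_\infty>4\alpha$. Bernstein's inequality $\|u'\|_\infty\le\alpha\|u\|_\infty$ gives $\|u\|_\infty>4$.

One of the $7\alpha$ grid points is within angle $1/(2\alpha)$ of a maximizer of $|u|$. By the same inequality, $|u|\ge\frac12\|u\|_\infty>2$ there. So the algorithm cannot stop while a dipole exists.

**Condition (S3).** Let $F$ be a nonzero form of degree $j\in[2,\alpha]$, and let $w\sim\mathcal N(0,I)$. The top Hermite component of $F(w)$ gives $\mathbb EF(w)^2\ge j!\,\|F\|^2$. Gaussian hypercontractivity (Janson, 1997, Chapter 5) gives $\mathbb EF(w)^4\le9^j(\mathbb EF(w)^2)^2$. By the Paley–Zygmund inequality,
$$\mathbb P\big(|F(w)|\ge\|F\|\big)\ge9^{-\alpha}/4 .\tag{B.1}$$
Markov's inequality gives $\mathbb P(\|w\|^2>8\cdot9^\alpha d)\le9^{-\alpha}/8$. Hence, if $\|U\|>B$, each random unit vector has $|U(p)|>2$ with probability at least $9^{-\alpha}/8$. All $J$ draws fail with probability at most $\beta/N_{\rm rd}$. A union bound over the rounds finishes the proof. ∎

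### B.2 The norm update

**Lemma B.1.** Let $Y\ge2\Psi(I)+2\alpha d\log(1/\nu)$. With $t=c\zeta/Y$, step 2 of Algorithm 2 stops after $O(Y^2)$ gradient steps. At that point
$$\|Q\|_{\rm op}^2\le2/\nu,\qquad\|Q^{-1}\|_{\rm op}^2\le2\big(\nu+\|Q\|_{\rm op}^{2\alpha-2}\|S\|^2\big).$$

*Proof.* Let $\Psi_+(Q)=\|Q\cdot S\|^2+\alpha\nu\|Q\|_F^2$. Apply $\nu x/2-\log x\ge-\log(1/\nu)$ to the squared singular values of $Q$. This gives $\Psi\ge\frac12\Psi_+-\alpha d\log(1/\nu)$. So $\Psi_+\le Y$ whenever $\Psi\le\Psi(I)$, and $\Psi(I)-\inf\Psi\le Y/2$.

Let $Z$ be symmetric with $\|Z\|_F=1$. In an eigenbasis of $Z$, the function $t\mapsto\Psi_+(e^{tZ}Q)$ is a nonnegative combination of exponentials $e^{rt}$ with $|r|\le2\alpha$. The determinant term is affine in $t$. So, when $\Psi(Q)\le\Psi(I)$, the second derivative of $\Psi(e^{tZ}Q)$ is $O(Y)$ for $|t|\le1$. By (5.1), each step lowers $\Psi$ by at least $c'\zeta^2/Y$, which gives the step count.

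At termination, $\frac12I\preceq M(Q\cdot S)+\nu QQ^\top\preceq2I$. Both norm bounds follow from
$$0\preceq M(Q\cdot S)\preceq\|Q\|_{\rm op}^{2\alpha-2}\|S\|^2\,QQ^\top .\qquad∎$$

**Lemma B.2.** Suppose $\|\Gamma(Q)\|_F\le\zeta$ and $\|S-T\|\le\zeta(\nu/2)^{\alpha/2}$. Then the Gram matrix of the vectors $Qx_k/\|Qx_k\|$ is within $\delta_\alpha$ of the identity in operator norm.

*Proof.* **Step 1: reduction to the span.** As above, $\|Q\|_{\rm op}^2\le2/\nu$ and $M(Q\cdot S)\preceq2I$. Hence $\|Q\cdot S-Q\cdot T\|\le\zeta$, and $\|M(Q\cdot S)-M(Q\cdot T)\|_F\le(2\sqrt2+\zeta)\zeta$. Thus
$$\|M(Q\cdot T)+\nu QQ^\top-I\|_F\le5\zeta .$$
Let $V$ be the span of the samples. In orthonormal bases adapted to $V$ in the domain and $QV$ in the range,
$$Q=\begin{pmatrix}Q_1&Q_2\\0&Q_3\end{pmatrix},$$
and $M(Q\cdot T)$ is supported in the upper left block. If $n<d$, the other blocks give $\nu Q_3Q_3^\top\succeq\frac12I$ and $\|\nu Q_2Q_3^\top\|_F\le5\zeta$. So $\nu\|Q_2\|_F^2\le50\zeta^2\le\zeta$. In all cases,
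$$\|M(Q_1\cdot T)+\nu Q_1Q_1^\top-I_n\|_F\le6\zeta .\tag{B.2}$$

**Step 2: convexity.** Let $\tilde X$ be the $n\times n$ matrix with columns $|b_k|^{1/\alpha}x_k$, written in the basis of $V$. Then $\sigma_{\min}(\tilde X)\ge K^{-2}$. Take the polar decomposition $Q_1\tilde X=e^ZO$, with $Z$ symmetric and $O$ orthogonal.

Put $Q_0=O\tilde X^{-1}$ and $r=\|Z\|_F$. Then $T_0:=Q_0\cdot T=\sum_k\pm o_k^{\otimes\alpha}$, where the $o_k$ are the columns of $O$. Therefore $M(T_0)=I_n$. Also $\nu\|Q_0\|_F^2\le\zeta$. Consider
$$\phi(t)=u(t)+\alpha\nu\|e^{tZ}Q_0\|_F^2-2\alpha t\operatorname{tr}Z,\qquad u(t)=\|e^{tZ}\cdot T_0\|^2 .$$
Formula (5.1), with $T$ in place of $S$, gives $\phi'(0)\ge-2\alpha\zeta r$. Together with (B.2) it gives $\phi'(1)\le12\alpha\zeta r$.

The second term of $\phi$ is convex. The function $u$ is a nonnegative combination of exponentials with rates at most $2\alpha r$ in absolute value. So $\phi''(t)\ge e^{-2\alpha rt}u''(0)$ for $t\ge0$.

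In the coordinates $y_k=\langle o_k,\cdot\rangle$,
$$u''(0)=4\Big\|\alpha\sum_{k,l}\pm Z_{kl}\,y_k^{\alpha-1}y_l\Big\|^2 .$$
Since $\alpha\ge3$, distinct ordered pairs $(k,l)$ give distinct monomials. Each has squared norm at least $1/\alpha$, so $u''(0)\ge4\alpha r^2$. Integrating over $[0,1]$,
$$2r\big(1-e^{-2\alpha r}\big)\le\phi'(1)-\phi'(0)\le14\alpha\zeta r .$$
As $7\alpha\zeta\le\frac12$, this forces $r\le7\zeta$.

The Gram matrix of the columns of $Q_1\tilde X$ therefore has its spectrum in $[e^{-14\zeta},e^{14\zeta}]$. After the columns are normalized, the spectrum lies in $[e^{-28\zeta},e^{28\zeta}]\subset[1-\delta_\alpha,1+\delta_\alpha]$. ∎

### B.3 Proof of Theorem 5.3

Here "polynomial" refers to $d$, $K$ and $1/\eta$. Each run of Algorithm 1 is given failure probability $\beta/2$.

**First run.** The initial objective has a polynomial bound $R$. Take $\epsilon=1$ and $\tau=\zeta(\nu/2)^{\alpha/2}/(2K^2B)$. Take $q$ large enough that $\|E\|\le\frac12\zeta(\nu/2)^{\alpha/2}$. By Proposition 5.1 the run has polynomial length. The bound (A.2) used only (S3). So with probability at least $1-\beta/2$, the output satisfies $\|S-T\|\le\zeta(\nu/2)^{\alpha/2}$.

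**Norm update.** We always have $\|S\|\le R/\tau$. By Lemma B.1 the update takes polynomially many steps, and $\|Q^{\pm1}\|_{\rm op}\le\Lambda$ for a polynomial $\Lambda$ known in advance.

**Second run.** In the coordinates $z'=Qz$, the samples, weights and feature map are
$$x_k'=Qx_k/\|Qx_k\|,\qquad b_k'=b_k\|Qx_k\|^\alpha,\qquad z'\mapsto f(Q^{-1}z').$$
Divide the feature map and $\theta$ by $\Lambda^\alpha$. Then Assumption 3.1 holds with $\kappa'=K\Lambda^{2\alpha}$. The noise tensor is $Q\cdot E$, of norm at most $\Lambda^\alpha\|E\|$, and the starting objective is polynomially bounded.

By Lemma B.2, Theorem 5.2 applies. Given any inverse polynomial $\eta'\le1$, choose $\epsilon$ small and $q$ large accordingly. The second run then returns an $\eta'$-reconstruction of $(b'_k,x'_k)_k$ in polynomially many rounds.

**Returning to the original coordinates.** The map back is
$$(\lambda',z')\mapsto\big(\lambda'\|Q^{-1}z'\|^\alpha,\ Q^{-1}z'/\|Q^{-1}z'\|\big).$$
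It preserves signs and sends $(b'_k,x'_k)$ to $(b_k,x_k)$. On the unit sphere, both functions of $z'$ are bounded and Lipschitz with constants polynomial in $\Lambda$. So the last two terms of Definition 3.2 grow by at most a polynomial factor.

The first term is at most a polynomial times $\eta'+\sum_k\sum_{i\in I_k}|\lambda_i'|\|z_i'-x_k'\|$. Signs agree within each $I_k$, so Cauchy–Schwarz bounds this double sum by $\sqrt{\eta'(\|b'\|_1+\eta')}$. A sufficiently small inverse polynomial $\eta'$ therefore gives an $\eta$-reconstruction. ∎

## C Proof of Proposition 6.1

Let $V_0\supseteq V$ be the span of all the inputs. It does not depend on the weights. We replace each $w_j$ by its projection onto $V_0$, and note that bounds for forms on $V_0$ pass to forms on $V$.

Call the weights *interpolating* if all $a_j\ne0$ and no nonzero form of degree $\alpha-1$ on $V_0$ vanishes at every $w_j$. By (3.1), $A$ is then injective. The blocks $a_j\nabla T(w_j)$ lie in $V$. If $v\in V$ is orthogonal to all of them, then $\partial_vT$ vanishes at every $w_j$, and hence identically. This means $\sum_kb_k\langle x_k,v\rangle x_k^{\otimes(\alpha-1)}=0$, which forces $v=0$. So the blocks span $V$.

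**Part 1.** As $F$ ranges over forms of degree $\alpha-1$ on $V_0$, the sets $\{|F|\ge1\}$ have VC dimension $O(n^{\alpha-1})$. By (B.1) and the Vapnik–Chervonenkis uniform convergence theorem, with probability at least $1-\beta/2$,
$$\sum_jF(w_j)^2\ge cm\|F\|^2\quad\text{for all such }F .$$
So the weights are interpolating. Applying the bound to partial derivatives gives $\|AF\|^2\ge cm\|F\|^2$ for forms of degree $\alpha$.

In the other direction, $\|A\|_{\rm op}^2\le\sum_j(\|w_j\|^{2\alpha}+\alpha^2\|w_j\|^{2\alpha-2})$. This sum has mean $O(mn^\alpha)$, and Markov's inequality gives the bound on $\kappa$.

**Part 2.** We use an argument of Tansley and Cartis (2026). For $m\ge\binom{n+\alpha-2}{\alpha-1}$, the non-interpolating weights form a proper algebraic subset, which is a null set. The stationarity equation expresses $\theta_0$ as a $C^1$ function of $\theta$, and such a function maps null sets to null sets. The same equation writes $\theta-\theta_0$ as a combination of the $f(x_k)$, so $e=0$.

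**Part 3.** Let $\mathbf H(w)$ be the symmetric Hermite tensor with $\langle\mathbf H(w),z^{\otimes(\alpha-1)}\rangle=\mathrm H(\langle w,z\rangle)$ for unit $z$. The surrogate corresponds to $(AF)_j=\mu F(\,\cdot\,,\mathbf H(w_j))$, where $\mathbf H(w_j)$ is contracted with $\alpha-1$ indices of $F$. Hermite orthogonality gives $\mathbb E[A^*A]=m\mu^2I$.

The noise is $e=\sum_kb_ke^{(k)}$, where $e^{(k)}_j=(\sigma'-\mu\mathrm H)(\langle w_j,x_k\rangle)\,x_k$. The function $\sigma'-\mu\mathrm H$ has no Hermite component of degree $\alpha-1$, so $\mathbb E[A^*e^{(k)}]=0$. Finally, the matrix
$$\Big(\frac1m\sum_j\sigma'(\langle w_j,x_k\rangle)\,\mathrm H(\langle w_j,x_l\rangle)\Big)_{k,l}\tag{C.1}$$
has mean $\mu(\langle x_k,x_l\rangle^{\alpha-1})_{k,l}$. By the Schur product theorem, the smallest singular value of this mean is at least $|\mu|\sigma_{\min}(X)^2$.

Each of $A^*A/m$, $A^*e^{(k)}/m$ and (C.1) is an average of $m$ independent terms whose squared Frobenius norms have mean $\mathrm{poly}(n)$. None of them depends on $b$. By Chebyshev's inequality, with probability at least $1-\beta$ they are all within $\mathrm{poly}(n,1/\beta)/\sqrt m$ of their means.

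The first two estimates give the bounds on $\kappa$ and $E$. The third shows that (C.1) is invertible. Hence $(\sigma'(\langle w_j,x_k\rangle))_{j,k}$ has full column rank, and the blocks span $V$. ∎
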